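# Sample Complexity of RLHF under Arbitrary Reward Classes: Contraction Replaces Metric Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number $N^\star(\varepsilon)$ of i.i.d. Bradley–Terry comparisons, drawn from a known design, needed to reach expected loss $\varepsilon$ when the reward lies in an arbitrary class bounded by $B\ge1$. Call a prior *$\varepsilon$-hard* if no fixed decision has average loss at most $\varepsilon$. Let $\eta_k$ be the prior's strong data-processing (contraction) coefficient for $k$ comparisons, and put
$$\mathcal S(\varepsilon)=\min_{k\ge1}\ \sup_{\varepsilon\text{-hard priors}}\ k/\eta_k .$$
For every class, design and bounded convex decision problem, we prove
$$N^\star(2\varepsilon)=O\big(B\,\mathcal S(\varepsilon)\log^2(\mathcal S(\varepsilon)/\varepsilon)\big).$$
The class needs no entropy bound, convexity or saturation, and the design needs no coverage.

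For estimation in any norm, including reward error under distribution shift, $\mathcal S/2$ is a lower bound after a logarithmic change in $\varepsilon$. For policy regret with $K$ candidate responses per prompt, $\mathcal S(5\varepsilon)$ is a lower bound up to a factor $4K\log(1/\varepsilon)$. For models closed under mixing, with affine targets or utilities, $k=1$ already gives matching bounds and the factor $K$ disappears.

As an application, we determine when the exponential Bradley–Terry curvature penalty is necessary for reward estimation. For every convex reward class, the sample complexity under the worst design is given by a curvature-weighted fat-shattering dimension, up to a constant change of scale, powers of $B$ and logarithms.

## 1 Introduction

Reinforcement learning from human feedback (RLHF; Christiano et al., 2017) infers a reward from comparisons between responses, usually through the model of Bradley & Terry (1952). Labels are expensive, so one wants to know how many a given reward class requires.

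The standard upper bounds multiply three quantities: a dimension or entropy, a coverage coefficient, and the inverse curvature $\kappa(B)^{-1}\asymp e^{2B}$ (Zhu et al., 2023; Zhan et al., 2024). Our starting point is Anonymous (n.d.). That paper proposes that such a product is also a lower bound for general classes satisfying a saturation condition. It conjectures that metric entropy cannot be refined, and asks whether the curvature factor is real without saturation.

The difficulty is that entropy counts every distinction within the class, including those irrelevant to the task. Di et al. (2026) recently overcame this for convex classes with Gaussian rewards. We treat arbitrary classes, together with the varying curvature of preference data.

**Contributions.**

1. **Matching bounds for arbitrary classes** (Theorem 3). For norm losses, $\mathcal S$ determines $N^\star$ up to a factor $B$ and logarithmic factors in sample size and accuracy. For $K$-response policy regret the same holds with an additional factor $K$.
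2. **A one-comparison formula** (Theorem 4). The value $\mathcal S_1$ at $k=1$ always gives an upper bound. For the two losses above it is at most about quadratically too large, and this can happen. For mixture-closed models it is sharp up to $B$ and logarithms, whatever the number of responses.
3. **The cost of curvature** (Corollary 11). For convex reward classes, worst-case reward estimation pays a factor $e^t$ only on the number of comparisons that can be shattered at reward gaps of size at least $t$.
4. **A replacement lemma** (Lemma 6). The upper bound rests on showing that a helper who knows the reward, but pays for the information it reveals, can be imitated from data.

**Scope.** Comparisons are offline and i.i.d., the design is known, and the true parameter belongs to the model. The results concern sample size. Our learner is obtained through a minimax theorem and is not claimed to be efficient.

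## 2 Problem Setup

**Preference data.** A comparison is a triple $z=(x,a_0,a_1)$ of a prompt and two responses, in standard Borel spaces. It is drawn from a known *design* $\mu$. A *model* is a set $\Theta$ with a measurable preference function $p_\theta$ for each $\theta\in\Theta$. The label is $y\sim\mathrm{Ber}(p_\theta(z))$, and $P_\theta$ is the law of $Z=(z,y)$.

The main case is a reward class $\Theta=\mathcal R$, with
$$p_r=\sigma(\Delta_r),\qquad \Delta_r(z)=r(x,a_1)-r(x,a_0),\qquad \sigma(u)=1/(1+e^{-u}).$$
We also allow $\theta$ to be a population of annotators, so that $p_\theta=\mathbb E_{r\sim\theta}\,\sigma(\Delta_r)$. We write $\kappa(B)=\sigma'(2B)$.

**Losses.** A learner outputs a decision $d\in\mathcal T$ and incurs loss $\ell(\theta,d)\in[0,1]$. Define
$$N^\star(\varepsilon)=\min\Big\{N\ge1:\ \inf_{\hat d}\sup_{\theta}\mathbb E_\theta\,\ell\big(\theta,\hat d(Z_1,\dots,Z_N)\big)\le\varepsilon\Big\}.$$
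The lower bounds concern two kinds of loss.

- A *norm loss* is $\|d-\psi(\theta)\|$, for a seminorm and a target $\psi:\Theta\to\mathcal T$. One example is the reward error $\|d-\Delta_r\|_{L^2(\nu)}/(4B)$ under any test distribution $\nu$. Another is the largest error in the estimated values of a family of policies.
- A *regret* is $\max_{d'}U(\theta,d')-U(\theta,d)$, for a utility $U\in[0,1]$. In *$K$-response regret*, $d$ is any randomised policy over $K$ candidate responses per prompt, and $\ell(\theta,d)=\mathbb E_x\sum_a d(a\mid x)g_\theta(x,a)$. Here $g_\theta\in[0,1]$ is the normalised gap to the best candidate.

If optimal policies are deterministic and have concentrability at most $C$, then at most $C$ responses per prompt can be optimal. One may then take $K\le C$.

**Complexity measure.** Priors $\omega$ on $\Theta$ are finitely supported. Put $P^k_\omega=\sum_\theta\omega(\theta)P_\theta^{\otimes k}$ and $P_\omega=P^1_\omega$. The risk without data and the contraction coefficient (Ahlswede & Gács, 1976) are
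$$\ell_0(\omega)=\min_{d}\mathbb E_{\theta\sim\omega}\,\ell(\theta,d),\qquad \eta_k(\omega)=\sup_{\omega'\ll\omega,\ \omega'\ne\omega}\frac{\mathrm{KL}(P^k_{\omega'}\|P^k_\omega)}{\mathrm{KL}(\omega'\|\omega)}\in[0,1].$$
A point mass has $\eta_k=0$. Define
$$\mathcal S_k(\varepsilon)=\sup_{\omega:\ \ell_0(\omega)>\varepsilon}\frac{k}{\eta_k(\omega)},\qquad \mathcal S(\varepsilon)=\min_{k\ge1}\mathcal S_k(\varepsilon).$$
An empty supremum is set to $k$, so that always $\mathcal S_k\ge k$.

A *message* is a random variable $V$ generated from $\theta\sim\omega$ by a Markov kernel, and $\omega_V$ is the posterior given $V$. Observations are *fresh* if, given $\theta$, they are independent of all earlier variables. Averaging the definition of $\eta_k$ gives, for fresh $Z^k=(Z_1,\dots,Z_k)$,
$$I(V;Z^k)\le\eta_k(\omega)\,I(V;\theta).\tag{1}$$

**Regularity.** Two assumptions hold throughout.

**Assumption 1 (Boundedness).** For some $B\ge1$, every $p_\theta$ takes values in $[\sigma(-2B),\sigma(2B)]$. This holds when $\|r\|_\infty\le B$.

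**Assumption 2 (Convex decisions).** The set $\mathcal T$ is a bounded closed convex subset of a separable Hilbert space. Each $\ell(\theta,\cdot)$ is convex and lower semicontinuous.

Assumption 2 restricts the decisions, not the reward class. It holds for reward error with $\mathcal T=\{d:|d|\le2B\}$, and for $K$-response regret. It implies that the minimax risk is attained and equals the supremum of the Bayes risks (Appendix A.2).

### 2.1 On Entropy and Saturation

Take $m$ equally likely prompts with two responses each, and impose $r(x,1)=-r(x,0)$. Let $\mathcal R$ contain the rewards whose gaps $r(x,1)-r(x,0)$ all lie in $[1,2B]$, together with their negatives.

This class is saturating, has concentrability $2$, and has entropy growing linearly in $m$. Yet a majority vote over $O(1)$ labels finds the optimal policy with probability $3/4$. The policy-regret lower bound in Theorem 6 of Anonymous (n.d.) therefore fails as stated. Its proof infers small reward error from small regret, and that implication is false.

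We use none of that paper's theorems. Its idea of placing alternatives where the curvature is small does apply to reward error, and Corollary 11 builds on it.

## 3 Main Results

### 3.1 Matching Sample Complexity

Fix $\varepsilon\in(0,1/2]$. In the lower bounds, suppose $n=N^\star(\varepsilon)$ is finite, and put
$$J=\lceil\log_2(n/\varepsilon^2)\rceil,\qquad \varepsilon^+=(2J+3)\varepsilon.$$

**Theorem 3 (Arbitrary classes).** *Under Assumptions 1 and 2, for every model and design:*

*(a) For every loss,*
$$N^\star(2\varepsilon)\le121\,B\,\mathcal S(\varepsilon)\,\big\lceil\log_2\big(12\,\mathcal S(\varepsilon)/\varepsilon^2\big)\big\rceil^2 .$$

*(b) For every norm loss, $N^\star(\varepsilon)\ge\mathcal S(\varepsilon^+)/2$.*

*(c) For $K$-response regret, $N^\star(\varepsilon)\ge\mathcal S(5\varepsilon)/(4K\log(1/\varepsilon))$.*

Part (a) is the substantial direction. In $\mathcal S$, the task enters only through a problem with no data, and the data enter only through a coefficient that ignores the task. Part (a) says that if every hard prior reveals *something* efficiently, relevant or not, then the task itself can be solved at nearly the same cost.

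Call a problem *mixture-closed* if $\Theta$ is convex, $p_\theta$ is affine in $\theta$, and the loss is either a norm loss with affine $\psi$ or a regret with $U$ affine in $\theta$. An example is any convex set of annotator populations, with mean reward or win rate as the utility.

**Theorem 4 (One comparison).** *Under Assumptions 1 and 2, Theorem 3(a) also holds with $\mathcal S_1$ in place of $\mathcal S$. Conversely:*

*(a) For mixture-closed problems, $N^\star(\varepsilon)\ge\mathcal S_1(\varepsilon^+)/2$.*

*(b) For every model and norm loss, $\mathcal S_1(31\varepsilon)\le50\,n\,(n+\log(1/\varepsilon))$.*

*(c) For every model and $K$-response regret, $\mathcal S_1(5\varepsilon)\le4K\,n\,(n+\log(1/\varepsilon))$.*

In particular, for the losses in (b) and (c), a class is learnable to every accuracy exactly when $\mathcal S_1$ is finite at every accuracy. Example 12 shows that the square in (c) is necessary.

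### 3.2 The Replacement Lemma

The factor $B$ in Theorem 3(a) comes from the following approximate triangle inequality, proved in Appendix A.1.

**Lemma 5.** *Let $R,R',R_0$ be probability measures with $|\log(dR'/dR_0)|\le2B$. For $\gamma\in(0,1]$,*
$$\mathrm{KL}(R\|R_0)\le(1+\gamma)\,\mathrm{KL}(R'\|R_0)+\frac{3+2B}{\gamma}\,\mathrm{KL}(R\|R').$$

Fix an integer $m\ge1$ and a number $M\ge1$. Let $T_\rho$ consist of $m$ fresh observations, each independently kept with probability $\rho$ and otherwise replaced by a blank. The *profit* of a message is
$$\Gamma_\rho(V)=M\,I(V;T_\rho)-I(V;\theta).$$
It rewards predicting new data and charges for information about $\theta$.

**Lemma 6 (Replacement).** *Let $V$ be a finite-valued message and let $\gamma\in(0,1]$. Let $D$ consist of $N\ge(3+2B)Mm/\gamma$ fresh observations. Draw $V'$ from the conditional law of $V$ given $D$, using only $D$ and independent randomness. Then, for every $\rho\in[0,1]$,*
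$$\Gamma_\rho(V')\ge\Gamma_{\rho/(1+\gamma)}(V).$$

*Proof.* Write $D=(Z_1,\dots,Z_N)$ and $\rho'=\rho/(1+\gamma)$. The pairs $(V',D)$ and $(V,D)$ have the same law.

*Information accounting.* Put $b=I(V';D\mid\theta)$, which measures how much $V'$ depends on sampling noise. Since $\theta\to D\to V'$ is a Markov chain,
$$I(V';\theta)+b=I(V';D)=I(V;D)\le I(V;\theta).\tag{2}$$
The observations are independent given $\theta$, so $b=\sum_j b_j$ with $b_j=I(V',Z_{<j};Z_j\mid\theta)$. The joint law is exchangeable in the $Z_j$. Hence $b_j$ is nondecreasing, and
$$\sum_{j\le m}b_j\le mb/N.\tag{3}$$

*Hybrid samples.* Let $H_j$ have $m$ slots. The first $j$ hold $Z_1,\dots,Z_j$, each kept with probability $\rho'$. The others hold fresh observations, each kept with probability $\rho$. Then
$$I(V';H_m)=I(V;T_{\rho'}),\qquad I(V';H_0)=I(V';T_\rho).$$
Let $O$ be the contents of all slots other than $j$, which $H_j$ and $H_{j-1}$ share. For a fresh $Z$,
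$$I(V';H_j)-I(V';H_{j-1})=\rho'\,I(V';Z_j\mid O)-\rho\,I(V';Z\mid O).\tag{4}$$

*One replacement.* Let $R$ be the law of $(O,V',Z_j)$ and $R'$ the law of $(O,V',Z)$. Under $R_0$, draw $(O,V')$ as before, and draw the last coordinate from the law of $Z$ given $O$.

Because $(O,Z_j)$ and $(O,Z)$ have the same law, the two informations on the right of (4) are $\mathrm{KL}(R\|R_0)$ and $\mathrm{KL}(R'\|R_0)$. Under both $R'$ and $R_0$, the conditional law of the last coordinate is a mixture of the $P_\theta$. Thus $|\log(dR'/dR_0)|\le2B$. Adjoining $\theta$ and applying data processing gives
$$\mathrm{KL}(R\|R')\le I(O,V';Z_j\mid\theta)\le b_j .$$
By Lemma 5 and $\rho'(1+\gamma)=\rho$, the difference (4) is at most $(3+2B)b_j/\gamma$.

*Conclusion.* Sum over $j\le m$, and use (3) and the bound on $N$:
$$M\,I(V;T_{\rho'})\le M\,I(V';T_\rho)+b.$$
Combining this with (2) proves the lemma. ∎

The two occurrences of $b$ cancel. Whatever predictive value $V'$ loses by fitting noise, it recovers by carrying less information about $\theta$.

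## 4 Upper Bound

**Potential.** Let $\Psi_\rho(\omega)=\max_V\Gamma_\rho(V)$. With $F(\omega)=H(\omega)-M\,I_\omega(\theta;T_\rho)$, where $H$ is Shannon entropy, we have
$$\Gamma_\rho(V)=\mathbb E F(\omega_V)-F(\omega).$$
The function $F$ is continuous on a finite-dimensional simplex. By Carathéodory's theorem, a finite-valued message attains the maximum.

The potential is nondecreasing in $\rho$. It lies in $[0,Mm]$, since each observation carries at most $\log2$ nats about $\theta$. Following a finite-valued message $W$ by an optimal message for $\omega_W$ gives
$$\Psi_\rho(\omega)\ge\Gamma_\rho(W)+\mathbb E\,\Psi_\rho(\omega_W).\tag{5}$$

**Lemma 7 (Halving).** *For every prior, $\lceil(3+2B)Mm/\gamma\rceil$ observations suffice to compute a finite-valued message $W$ with*
$$\mathbb E\,\Psi_{\rho/(1+\gamma)}(\omega_W)\le\tfrac12\Psi_\rho(\omega).$$

*Proof.* Put $\rho'=\rho/(1+\gamma)$. If $\Psi_{\rho'}(\omega)\le\Psi_\rho(\omega)/2$, take $W$ constant. Otherwise, apply Lemma 6 to a maximiser of $\Gamma_{\rho'}$ and take $W=V'$. Then $\Gamma_\rho(W)>\Psi_\rho(\omega)/2$. Now use (5) and $\Psi_{\rho'}\le\Psi_\rho$. ∎

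**From small potential to a decision.** Suppose $\mathcal S=\mathcal S(\varepsilon)$ is finite, and let $k$ attain it. Set
$$s=2\mathcal S/k,\qquad M=4s,\qquad m=3k,\qquad\text{so that}\quad Mm=24\,\mathcal S.$$

**Lemma 8.** *For every prior and every $\rho\ge1/e$, we have $\ell_0(\omega)\le\varepsilon+\sqrt{\Psi_\rho(\omega)/2}$.*

*Proof.* Choose a finite-valued $V$ maximising $s\,I(V;Z^k)-I(V;\theta)$. As in (5), no message makes this objective positive under any posterior $\omega_v$ of positive probability.

This implies $\eta_k(\omega_v)\le1/s$. Indeed, given $\omega'\ll\omega_v$ and small $\tau>0$, write $\omega_v=\tau\omega'+(1-\tau)\omega''$. The component indicator has information $\tau\,\mathrm{KL}(\omega'\|\omega_v)+O(\tau^2)$ about $\theta$. Its information about $Z^k$ is at least $\tau\,\mathrm{KL}(P^k_{\omega'}\|P^k_{\omega_v})$. Let $\tau\downarrow0$.

Thus $k/\eta_k(\omega_v)\ge2\mathcal S$. By the definition of $\mathcal S_k$, we get $\ell_0(\omega_v)\le\varepsilon$.

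It remains to remove $V$. A binomial median is at least the integer part of the mean, so $T_\rho$ keeps at least $k$ observations with probability at least $1/2$. Therefore
$$\Psi_\rho(\omega)\ge2s\,I(V;Z^k)-I(V;\theta)\ge I(V;\theta).$$
The second inequality holds because the maximised objective is nonnegative. Finally, $\ell_0$ is $1$-Lipschitz in total variation. Pinsker's inequality gives
$$\ell_0(\omega)\le\mathbb E\,\ell_0(\omega_V)+\sqrt{I(V;\theta)/2}.\qquad∎$$

**Proof of Theorem 3(a).** Fix a prior. Put $q=\lceil\log_2(12\mathcal S/\varepsilon^2)\rceil$ and $\gamma=1/q$. Starting from $\rho=1$, apply Lemma 7 for $q$ rounds. Each round uses a new batch, keeps its message and *discards the batch*. The next round's prior is the posterior given the messages alone.

At the end, $\rho=(1+1/q)^{-q}\ge1/e$, and the expected potential is at most $24\mathcal S\,2^{-q}\le2\varepsilon^2$. Output the best decision for the final posterior. By Lemma 8 and Jensen's inequality, its Bayes risk is at most $2\varepsilon$.

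The number of observations is
$$q\,\lceil24(3+2B)q\,\mathcal S\rceil\le121\,B\,\mathcal S q^2 .$$
This does not depend on the prior, so Appendix A.2 gives the minimax bound. Since $\mathcal S\le\mathcal S_1$, the upper bound in Theorem 4 follows too. ∎

## 5 Lower Bound

Throughout, $\hat d$ uses $n$ observations and has risk at most $\varepsilon$ at every parameter. Each proof shows that a prior with a small contraction coefficient admits a good decision without data.

**Proof of Theorem 3(b).** Suppose $\eta_n(\omega)\le1/2$. Let $V_0$ be the learner's output on one dataset. Then $I(V_0;\theta)\le n$ and $\mathbb E\|V_0-\psi(\theta)\|\le\varepsilon$.

Given $V_i$, take a fresh dataset $D$ and draw $V_{i+1}$ from the conditional law of $V_i$ given $D$. By (1),
$$I(V_{i+1};\theta)\le I(V_{i+1};D)=I(V_i;D)\le\tfrac12I(V_i;\theta).$$
Since $(V_{i+1},D)$ and $(V_i,D)$ have the same law,
$$\mathbb E\|V_{i+1}-\psi(\theta)\|\le\mathbb E\|V_i-\hat d(D)\|+\varepsilon\le\mathbb E\|V_i-\psi(\theta)\|+2\varepsilon.$$
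After $J$ steps the information is at most $\varepsilon^2$. By Pinsker's inequality, replacing $V_J$ with a copy independent of $\theta$ adds at most $\varepsilon$ to the loss. Hence $\ell_0(\omega)\le\varepsilon^+$. This proves $\mathcal S_n(\varepsilon^+)\le2n$. ∎

**Lemma 9.** *Consider $K$-response regret. Suppose some law $Q$ satisfies $\mathrm{KL}(P^n_{\omega'}\|Q)\le1/(4K)$ for every prior $\omega'\le\omega/\varepsilon$. Then $\ell_0(\omega)\le5\varepsilon$.*

*Proof.* Let $\bar g=\mathbb E_\omega g_\theta$ and $h(x)=\min_a\bar g(x,a)$, so that $\ell_0(\omega)=\mathbb E_xh(x)$. Fix $x$ with $h(x)\ge\varepsilon$, and define
$$\omega_a(\theta)=\omega(\theta)\,g_\theta(x,a)/\bar g(x,a)\le\omega(\theta)/\varepsilon .$$
Let $u_a$ and $v_a$ be the means of $\hat d(a\mid x)$ under $P^n_{\omega_a}$ and $Q$. Data processing gives $(\sqrt{u_a}-\sqrt{v_a})^2\le1/(4K)$, so $u_a\ge v_a/2-1/(4K)$. Since $\sum_av_a=1$, we get $\sum_au_a\ge1/4$.

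The learner's Bayes regret at $x$ is $\sum_a\bar g(x,a)u_a\ge h(x)/4$. Integrating over these $x$ gives $\varepsilon\ge(\ell_0(\omega)-\varepsilon)/4$. ∎

**Proof of Theorem 3(c).** If $\omega'\le\omega/\varepsilon$, then $\mathrm{KL}(\omega'\|\omega)\le\log(1/\varepsilon)$. So Lemma 9 applies with $Q=P^n_\omega$ whenever $\eta_n(\omega)\le1/(4K\log(1/\varepsilon))$. Hence $\mathcal S_n(5\varepsilon)\le4Kn\log(1/\varepsilon)$. ∎

**Proof of Theorem 4(a).** The argument is related to the recursive posterior compression of Di et al. (2026). Suppose $n\eta_1(\omega)\le1/2$, and let $\bar\theta=\mathbb E\theta$. Define
$$G(\theta)=\max_dU(\theta,d)\quad\text{for regret},\qquad G(\theta)=\|\psi(\theta)-\psi(\bar\theta)\|\quad\text{for a norm loss}.$$
In both cases $\ell_0(\omega)\le\mathbb EG(\theta)-G(\bar\theta)$.

Put $V_0=\theta$ and $\theta_i=\mathbb E[\theta\mid V_i]$, which lies in $\Theta$ by convexity. Let $V_{i+1}$ be a dataset of $n$ observations drawn from $P_{\theta_i}$. Then $I(V_1;\theta)\le n$. Affinity gives $P_{\theta_i}=P_{\omega_{V_i}}$, so
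$$I(V_{i+1};\theta)\le n\,\mathbb E\,\mathrm{KL}(P_{\theta_i}\|P_\omega)\le\tfrac12I(V_i;\theta).$$

Next, $\theta_{i+1}=\mathbb E[\theta_i\mid V_{i+1}]$. Apply the learner to $V_{i+1}$. For regret,
$$\mathbb EG(\theta_i)-\varepsilon\le\mathbb EU(\theta_i,\hat d)=\mathbb EU(\theta_{i+1},\hat d)\le\mathbb EG(\theta_{i+1}).$$
For a norm loss, $\hat d$ has mean distance at most $\varepsilon$ from $\psi(\theta_i)$. By Jensen's inequality, the same holds for $\psi(\theta_{i+1})$. In either case,
$$\mathbb EG(\theta_i)\le\mathbb EG(\theta_{i+1})+2\varepsilon.$$

Finally, $I(V_{J+1};\theta)\le\varepsilon^2$. Also $G(\mathbb E_{\omega'}\theta)\le G(\bar\theta)+\mathrm{TV}(\omega',\omega)$ for every $\omega'$. Pinsker's inequality gives $\mathbb EG(\theta_{J+1})\le G(\bar\theta)+\varepsilon$. Summing the steps yields $\ell_0(\omega)\le\varepsilon^+$. ∎

Parts (b) and (c) of Theorem 4 are proved in Appendix A.3.

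## 6 Corollaries

In the next two results, $\Theta=\mathcal R$ and the error is $\mathbb E\|\hat d-\Delta_r\|_{L^2(\nu)}$, without normalisation. The test distribution satisfies $\nu\le C\mu$.

The first result shows that $\mathcal S_1$ is at most an entropy bound of the usual form.

**Corollary 10 (Entropy bound).** *Suppose $\{\Delta_r\}$ has an $L^2(\mu)$ cover of radius $\varepsilon\sqrt{2\kappa(B)/C}$ and size $e^H$. Then, at error $\varepsilon$,*
$$\mathcal S_1\le\max\Big\{1,\ \frac{4CH}{\kappa(B)\varepsilon^2}\Big\}.$$

*Proof.* Let $V$ be the index of a covering centre for $r\sim\omega$, and put $s=\sigma^{-1}(\mathbb E_\omega p_r)$. The bounds $\sigma'\ge\kappa(B)$ on $[-2B,2B]$ and $\sigma'\le1/4$ give
$$\frac{\kappa(B)}{2C}\,\mathbb E\|\Delta_r-s\|_{L^2(\nu)}^2\le I(r;Z)=I(V;Z)+I(r;Z\mid V)\le\eta_1H+\frac{\kappa(B)\varepsilon^2}{4C}.$$
So $s$ has error at most $\varepsilon$ whenever $\eta_1H\le\kappa(B)\varepsilon^2/(4C)$. ∎

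To find the true cost of curvature, we record where the class is complex. Let $\mathrm{fat}(t,\gamma)$ be the largest $d$ for which there are comparisons $z_1,\dots,z_d$ and levels $s_i$ with $|s_i|\ge t$ such that
$$\forall\xi\in\{\pm1\}^d\ \ \exists r\in\mathcal R\ \ \forall i:\qquad \xi_i\big(\Delta_r(z_i)-s_i\big)\ge\gamma .$$
The *curvature-weighted dimension* is
$$\mathcal W(\gamma)=\sup_{t\ge0}\ e^t\,\mathrm{fat}(t,\gamma).$$
Let $N^{\rm rew}(\varepsilon,C)$ be the supremum, over known pairs $\nu\le C\mu$, of the sample complexity at error $\varepsilon$.

**Corollary 11 (Convex reward classes).** *Let $\mathcal R$ be convex and bounded by $B\ge1$. Let $C\ge1$ and $0<\varepsilon\le1/3$. Put $W=1+\mathcal W(\varepsilon/512)$ and $L=B+\log(CW/\varepsilon)$. For an absolute constant $c$,*
$$\frac{C\,\mathcal W(3\varepsilon)}{100\,\varepsilon^2}\ \le\ N^{\rm rew}(\varepsilon,C)\ \le\ c\,L^9\,\frac{C\,W}{\varepsilon^2}.$$
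*The upper bound does not need convexity.*

The proof is in Appendix A.4. To illustrate, take $m$ prompts with two responses each, and let $\gamma\le1$.

- If the vector of gaps ranges over $[-2B,2B]^m$, then $\mathcal W(\gamma)\asymp me^{2B}$. Curvature multiplies dimension.
- If it ranges over the $\ell_1$ ball of radius $2B$, then $\mathrm{fat}(t,\gamma)=\min\{m,\lfloor2B/(t+\gamma)\rfloor\}$. Hence $\mathcal W(\gamma)\asymp e^{2B}+\min\{m,B/\gamma\}$, and the two costs add.

**Example 12 (One comparison does not always suffice).** Let $\mu$ be uniform on $m$ comparisons at distinct prompts, and let $B=1$. The gap vector $\xi$ is either $0$ or an arbitrary element of $\{\pm1\}^m$. Regret is measured at one further prompt with two responses. Its gap is $+1$ if $\xi=0$, and $-1$ otherwise.

Let $\omega$ put mass $1/2$ on $0$ and spread the rest uniformly. Then $\ell_0(\omega)=1/4$. The vector $\xi$ is $1$-sub-Gaussian, so with $\tau=\tanh(1/2)$,
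$$\mathrm{KL}(P_{\omega'}\|P_\omega)\le\frac{\tau^2}{m}\|\mathbb E_{\omega'}\xi\|_2^2\le\frac{2\tau^2}{m}\mathrm{KL}(\omega'\|\omega).$$
Thus $\mathcal S_1(\varepsilon)\ge m$ for $\varepsilon<1/4$.

Now take $N\le m$ observations and form $\sum_{i<j}(2y_i-1)(2y_j-1)\mathbf 1\{z_i=z_j\}$. Its mean is $0$ if $\xi=0$, and $\binom N2\tau^2/m$ otherwise. Its variance is at most $2N^2/m$. By Chebyshev's inequality, $N^\star(\varepsilon)=O(\sqrt m)$ for fixed $\varepsilon$.

## 7 Related Work

**RLHF theory.** Zhu et al. (2023) analyse linear rewards. Zhan et al. (2024) treat general classes through bracketing numbers and a worst-case curvature constant. Anonymous (n.d.) poses the problem of matching bounds for each class that we take up. Dependence on worst-case curvature has been reduced in online problems (Faury et al., 2020; Chen et al., 2025; Zhang et al., 2026), where the learner chooses its queries.

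**General complexity measures.** Entropy characterises estimation in the model's own statistical distance (Le Cam, 1973; Birgé, 1983; Yang & Barron, 1999). The decision–estimation coefficient handles other tasks, but its upper bounds carry an additional model-size or decision-covering term (Foster et al., 2021; Chen et al., 2024).

The closest result is that of Di et al. (2026). They characterise compact convex offline bandits with Gaussian noise, up to factors doubly logarithmic in the number of actions. For unions of convex classes, their bound contains a further term defined through the full-sample Bayes decision problem. Theorem 3 needs no convex pieces. Theorem 4(a) is a preference analogue of their convex theorem, with no exponential loss in $B$. Their logarithmic factors can be smaller than ours.

**Information-theoretic tools.** Our profit is the information-bottleneck objective (Witsenhausen & Wyner, 1975; Tishby et al., 1999). Its envelope relation to contraction coefficients is known (Anantharam et al., 2013). Posterior sampling of a compressed target appears in Russo & Van Roy (2022). Mutual information as a measure of overfitting appears in Russo & Zou (2016) and Xu & Raginsky (2017).

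Pinning lemmas (Montanari, 2008; Raghavendra & Tan, 2012) and Austin's (2018) theorem decompose a measure into weakly dependent or concentrated pieces. Elder (2016) shows that conditioning on all the data can leave a posterior badly concentrated. To our knowledge, the new step here is Lemma 6 and its consequence: a decomposition into strongly contracting priors can be learned with only logarithmic overhead and a factor $B$.

## 8 Discussion and Open Problems

**Evaluating the measure.** For large $k$, the coefficient $\eta_k$ involves mixtures of product laws and may be hard to compute. Every $k$ gives a valid upper bound. It would be useful to identify more classes for which $k=1$ is sharp.

**Many responses.** Outside mixture-closed problems, our bounds for policy regret differ by a factor $K$. They therefore do not determine its exact dependence on concentrability for every class.

**Unknown designs and computation.** The learner uses $\mu$ and optimises over messages. Removing either requirement is open.

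**Remaining factors.** We have not optimised the logarithms, and we do not know whether the factor $B$ in Theorem 3(a) is necessary.

## Broader Impact Statement

These results describe the data requirements of an idealised preference model. They do not establish that the model describes people, or that a policy with low regret in it is safe.

## References

R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

Anonymous. Sample complexity of RLHF reward learning under general reward classes. Manuscript under review, n.d.

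T. Austin. Measure concentration and the weak Pinsker property. *Publications mathématiques de l'IHÉS*, 2018.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1983.

R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 1952.

F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.

M. Chen, Y. Chen, W. Sun, and X. Zhang. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.

P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

Q. Di, Q. Zhao, K. Ji, and Q. Gu. Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285, 2026.

S. Elder. Challenges in Bayesian adaptive data analysis. arXiv preprint, 2016.

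K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.

L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

D. J. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1973.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 2022.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

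N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

H. Witsenhausen and A. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Transactions on Information Theory*, 1975.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

W. Zhan, M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Provable offline preference-based reinforcement learning. *ICLR*, 2024.

C. Zhang, X. Li, Q. Di, W. Zhang, and Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.

B. Zhu, M. I. Jordan, and J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*, 2023.

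## A Remaining Proofs

### A.1 Proof of Lemma 5

Put $g=\log(dR'/dR_0)$. Then $\mathrm{KL}(R\|R_0)=\mathrm{KL}(R\|R')+\mathbb E_Rg$.

For every real $u$,
$$u^2\le(2+\max\{u,0\})(u-1+e^{-u}).$$
For $u\le0$ this follows from the exponential series. For $u\ge0$ it is equivalent to $\tanh(u/2)\le u/2$. Since $\mathbb E_{R'}e^{-g}=1$, we obtain
$$\mathbb E_{R'}g^2\le(2+2B)\,\mathrm{KL}(R'\|R_0).$$

Take $\lambda=\gamma/(2+2B)$, so that $\lambda g\le1$. The Donsker–Varadhan inequality, and $e^u\le1+u+u^2$ for $u\le1$, give
$$\mathbb E_Rg\le\frac{\mathrm{KL}(R\|R')+\log\mathbb E_{R'}e^{\lambda g}}{\lambda}\le\frac{\mathrm{KL}(R\|R')}{\lambda}+(1+\gamma)\,\mathrm{KL}(R'\|R_0).$$
Finally, $1+1/\lambda\le(3+2B)/\gamma$. ∎

### A.2 From Bayes Risk to Minimax Risk

By convexity of the loss, averaging over a learner's internal randomness does not increase its risk.

Let $P_\circ$ be the law of a comparison with a fair label. It dominates every $P_\theta$. Deterministic learners form a bounded closed convex subset of the Hilbert-valued space $L^2(P_\circ^{\otimes N})$, and this subset is weakly compact.

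The risk at each $\theta$ is convex, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. Bayes risk is affine on the convex set of finitely supported priors.

Fan's (1953) minimax theorem applies to a function that is convex and lower semicontinuous on a compact convex set, and concave in its other argument. It gives
$$\min_{\hat d}\sup_\theta\mathbb E_\theta\,\ell(\theta,\hat d)=\sup_\omega\min_{\hat d}\mathbb E_{\theta\sim\omega}\mathbb E_\theta\,\ell(\theta,\hat d).\qquad∎$$

### A.3 Proof of Theorem 4(b) and (c)

Write $\eta=\eta_1(\omega)$. Given $\omega'\ll\omega$, let $\omega'_i$ be its posterior after $i$ observations. Then
$$\mathbb E\,\mathrm{KL}(\omega_i'\|\omega)=\mathrm{KL}(\omega'\|\omega)+I_{\omega'}(\theta;Z^i)\le\mathrm{KL}(\omega'\|\omega)+i .$$
The chain rule gives, for every $N$,
$$\mathrm{KL}(P^N_{\omega'}\|P_\omega^{\otimes N})=\sum_{i<N}\mathbb E\,\mathrm{KL}(P_{\omega'_i}\|P_\omega)\le\eta N\big(\mathrm{KL}(\omega'\|\omega)+N\big).\tag{6}$$
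Part (c) follows from Lemma 9 with $Q=P_\omega^{\otimes n}$.

For (b), suppose $\eta n(n+\log(1/\varepsilon))\le1/50$. Run the learner on both halves of a sample from $P^{2n}_\omega$. By Markov's inequality, its two outputs are within $20\varepsilon$ of each other with probability at least $0.8$. By (6) and Pinsker's inequality, this probability is at least $0.6$ under $Q\otimes Q$. So some $d_0\in\mathcal T$ satisfies
$$Q(\|\hat d-d_0\|\le20\varepsilon)\ge0.6.$$

Let $A=\{\theta:\|\psi(\theta)-d_0\|>30\varepsilon\}$, and suppose $\omega(A)\ge\varepsilon$. Applying (6) to $\omega'=\omega(\cdot\mid A)$ gives $\mathrm{TV}(P^n_{\omega'},Q)\le0.1$. The displayed event then has probability at least $0.5$ under $P^n_{\omega'}$. But for $\theta\in A$ that event forces a loss above $10\varepsilon$, so its probability is at most $0.1$.

Hence $\omega(A)<\varepsilon$, and $\ell_0(\omega)\le31\varepsilon$. ∎

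### A.4 Proof of Corollary 11

We use $e^{-|u|}/4\le\sigma'(u)\le e^{-|u|}$. We also use Taylor's formula,
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(\sigma(v))\big)=\tfrac12\sigma'(w)(u-v)^2\quad\text{for some $w$ between $u$ and $v$}.\tag{7}$$

**Lower bound.** Let $z_1,\dots,z_d$ be shattered at scale $\gamma=3\varepsilon\le1$, with levels $|s_i|\ge t$. The convex hull of the $2^d$ witnessing gap vectors contains the cube $s+[-\gamma,\gamma]^d$, because its support function dominates that of the cube. By convexity of $\mathcal R$, every vector $s+\gamma\xi$ with $\xi\in\{\pm1\}^d$ is realised.

Let $\nu$ be uniform on the $z_i$. Let $\mu$ equal $\nu/C$, with its remaining mass on a comparison of a response with itself. By (7), neighbouring vertices have $N$-sample divergence at most $2e^{1-t}\gamma^2N/(Cd)$.

If $N\le Cde^t/(4e\gamma^2)$, their total variation distance is at most $1/2$. Under the uniform prior on vertices, each coordinate then has mean absolute error at least $\gamma/2$. So the expected $L^2(\nu)$ error is at least $\gamma/2>\varepsilon$. Since $36e<100$, optimising over $t$ proves the bound.

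**Upper bound.** Assume $W<\infty$. We use the following form of the covering lemma of Alon et al. (1997).

> Let a class of $[0,1]$-valued functions have fat-shattering dimension at most $d\ge1$ at scale $1/32$. On any $N$ points, a subfamily that is pairwise more than $1/4$ apart in the maximum norm has log-cardinality $O(d\log^2(2N))$.

Fix $\delta\in(0,1/2]$. Suppose $M\ge2$ functions in such a class pairwise differ by more than $1/4$ on sets of $\mu$-measure above $\delta$. With positive probability, $\lceil2\delta^{-1}\log M\rceil$ random points separate all pairs. The covering lemma then gives
$$\log M=O\big(d\log^2(2d/\delta)\big).\tag{8}$$
If $d=0$, no two functions are so separated. A maximal separated family approximates every function to within $1/4$ outside a set of measure $\delta$.

*One level and one scale.* Fix a prior with $\eta=\eta_1(\omega)$, and put $s=\sigma^{-1}(\mathbb E_\omega p_r)$. For integers $0\le t\le2B$, let $A_t=\{z:t\le|s(z)|<t+1\}$. For $u\in(\varepsilon/16,1/2]$, define
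$$g_r=\mathbf 1_{A_t}\cdot\mathrm{clip}_{[0,1]}\big((\Delta_r-s)/u-1\big).$$
A set shattered by the $g_r$ at scale $1/32$ is shattered by the $\Delta_r$ at scale $u/32$, at levels within $2u\le1$ of $s$. So the dimension $d$ of this class satisfies $d\le W$ and $e^td\le eW$.

Let $V$ index an approximation $\hat g$ to $g_r$ from a maximal separated family. By (8),
$$e^tH(V)=O\big(W\log^2(2W/\delta)\big).$$
Put $E_V=\{z:\hat g(z)\ge1/2\}\subset A_t$. Call $z$ *bad* if $|g_r(z)-\hat g(z)|>1/4$. For $z\in A_t$ that is not bad,
$$\Delta_r(z)\ge s(z)+2u\ \Longrightarrow\ z\in E_V\ \Longrightarrow\ \Delta_r(z)\ge s(z)+u.$$

On $A_t$ we have $\sigma(s+u)-\sigma(s+u/2)\ge ue^{-t}/40$. Suppose $z\in E_V$ and $\mathbb P(z\text{ is bad}\mid V)\le ue^{-t}/40$. Then $\mathbb E[p_r(z)\mid V]\ge\sigma(s(z)+u/2)$. By (7), the posterior label law at $z$ has divergence at least $u^2e^{-t}/112$ from $\mathrm{Ber}(\sigma(s(z)))$.

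By Markov's inequality, the other points of $E_V$ have expected measure at most $40e^t\delta/u$. Hence
$$\eta H(V)\ge I(V;Z)\ge\frac{u^2e^{-t}}{112}\Big(\mathbb E\mu(E_V)-\frac{40e^t\delta}{u}\Big).$$
It follows that
$$u^2\,\mathbb E\mu\big(A_t\cap\{\Delta_r-s\ge2u\}\big)=O\big(\eta W\log^2(2W/\delta)+e^{2B}\delta\big).\tag{9}$$
The same argument applies to $s-\Delta_r$.

*Summation.* Choose a power of two $u_0\in(\varepsilon/16,\varepsilon/8]$. Summing over the powers of two $u\in[u_0,1/2]$,
$$(\Delta_r-s)^2\le4u_0^2+64B^2\sum_uu^2\,\mathbf 1\{|\Delta_r-s|\ge2u\}.$$
There are $O(B)$ levels and $O(\log(1/\varepsilon))$ scales. By (9) and $\nu\le C\mu$, for an absolute constant $c_1\ge1$,
$$\mathbb E\|\Delta_r-s\|^2_{L^2(\nu)}\le\frac{\varepsilon^2}{16}+c_1CL^4\big(\eta W\log^2(2W/\delta)+e^{2B}\delta\big).$$

Choose $\delta=\varepsilon^2e^{-2B}/(16c_1CL^4)$, so that $\log(2W/\delta)=O(L)$. The right side is then at most $\varepsilon^2/4$ whenever $1/\eta\ge c_2CWL^6/\varepsilon^2$, for an absolute constant $c_2$. For such priors, the fixed decision $s$ has mean error at most $\varepsilon/2$.

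Thus $\mathcal S_1=O(CWL^6/\varepsilon^2)$ at error $\varepsilon/2$. Divide the loss by $4B$ and apply Theorem 3(a) with accuracy $\varepsilon/(8B)$. This multiplies the bound by $O(BL^2)$, giving $N^{\rm rew}(\varepsilon,C)=O(CWL^9/\varepsilon^2)$. ∎
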